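\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathscr U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\bH}{\mathbf H}
\newcommand{\bF}{\mathbf F}
\newcommand{\bk}{\mathbf k}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
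\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{\bf Forward-Backward Stochastic Control with Quadratic Costs:\\
Time-Consistent Solutions beyond Blow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a time-inconsistent control problem for a forward-backward stochastic differential equation. The control is the drift of a Brownian motion, the generator is smooth and bounded, and the terminal data are bounded and Lipschitz. The running cost is $\frac12|u|^2+\frac12|BZ|^2$ plus a smooth bounded term which preserves strong convexity in $u$. The dimensions and the horizon are arbitrary. The equilibrium Hamilton--Jacobi--Bellman (HJB, for short) equation of this problem can blow up in finite time, and we construct time-consistent solutions which continue past the blow-up. Divide the horizon into $N$ equal periods, each controlled by its own player. As $N\to\infty$, Markov subgame-perfect equilibria of these games, exact or with error $o(1/N)$ per player, converge along subsequences on the whole horizon. The limiting cost is finite outside a closed set, every time section of which has Lebesgue measure zero. Outside this set the limit is a classical solution of the equilibrium HJB equation. It defines an equilibrium strategy whose state process, started outside the set, never reaches it. The whole sequence converges on any terminal interval on which there is a bounded solution with bounded gradient. A mean-variance example shows that the exceptional set cannot be dropped. The main tool is a frequency inequality for the backward induction of the game.

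\medskip
\noindent{\bf Keywords.} Time-inconsistent control, forward-backward stochastic differential equation, equilibrium strategy, equilibrium HJB equation, multi-person differential game, blow-up, frequency function.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N70, 60H10, 35K58, 35B44.

\section{Introduction}

Throughout, $W(\cdot)$ is an $n$-dimensional standard Brownian motion on a complete probability space, and $T>0$ is an arbitrary finite horizon. For $0\le t<t'\le T$, let $\U[t,t']$ be the set of $\R^n$-valued processes $u(\cdot)$ on $[t,t']$ which are progressively measurable for the augmented filtration of $W(\cdot)-W(t)$ and satisfy $\E\int_t^{t'}|u(s)|^2ds<\infty$. An initial pair $(t,x)\in[0,T)\times\R^n$ and a control $u(\cdot)\in\U[t,T]$ determine the state through the forward-backward stochastic differential equation (FBSDE, for short)
\begin{equation}\label{state}
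\left\{\begin{aligned}
&dX(s)=u(s)ds+dW(s),\\
&dY(s)=-g(s,X(s),u(s),Y(s),Z(s))ds+Z(s)dW(s),\\
&X(t)=x,\qquad Y(T)=h(X(T)),
\end{aligned}\right.
\end{equation}
with $Y(\cdot)$ valued in $\R^m$ and $Z(\cdot)$ in $\R^{m\times n}$. The cost functional is
\begin{equation}\label{cost}
J(t,x;u(\cdot))=\E\Big[h^0(X(T))+\int_t^T\ell(s,X(s),u(s),Y(s),Z(s))ds\Big],
\end{equation}
where, for a constant matrix $B\in\R^{m\times m}$,
$$\ell(s,x,u,y,z)=\tfrac12|u|^2+\tfrac12|Bz|^2+f(s,x,u,y,z).$$
The functions $f,g,h,h^0$ are bounded. The precise assumptions are (H1)--(H2) in Section 2.

\medskip
{\bf Problem (Q).} Given $(t,x)$, minimize $J(t,x;u(\cdot))$ over $\U[t,T]$.

\medskip
The components of $Y(\cdot)$ may be prices of claims or recursive evaluations of future payoffs, and the term $|BZ|^2$ charges their quadratic variation. When $g=0$, its expected integral is the variance of $Bh(X(T))$. Thus Problem (Q) contains mean-variance control of a nonlinear payoff with a quadratic cost of effort.

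Wang--Yong--Zhou \cite{WYZ} showed that control problems for FBSDEs are time-inconsistent in general: a control which is optimal at the initial time need not remain so. Following Strotz \cite{Strotz} and Pollak \cite{Pollak}, one then looks for an equilibrium among the successive selves of the controller. There are two ways to do this. The first gives each self control over a period of positive length and lets this length tend to zero. It is the \emph{multi-person differential game} approach of Yong \cite{Yong}. The second tests a strategy against infinitesimal deviations and leads to an \emph{equilibrium HJB equation}.

For FBSDEs, \cite{WYZ} takes the second way. It notes that the first does not directly apply, because dynamic programming fails even for a single player. It proves that the equilibrium HJB equation is globally well-posed for uncontrolled non-degenerate diffusion and bounded coefficients, and it treats quadratic costs for linear systems by a Riccati ansatz. When a quadratic cost meets a nonlinear payoff, the equation can break down.

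\begin{example}\label{ex}
Let $n=m=T=B=1$, $f=g=h^0=0$ and $h(x)=3\sin x$. Then
$$J(t,x;u(\cdot))=\frac12\E\int_t^1|u(s)|^2ds+\frac12\Var\big[3\sin X(1)\big].$$
The control $u=0$ costs at most $9/2$ from every initial pair. Nevertheless, no Borel feedback of linear growth is an equilibrium strategy on $[0,1]\times\R$, and the largest equilibrium cost in the $N$-person game tends to infinity with $N$. See Proposition \ref{prop:ex}.
\end{example}

The games still make sense after the equation has blown up. This raises the question which we address: \emph{what happens to their equilibria beyond the blow-up time, and does a time-consistent solution survive?} A priori, the equilibrium cost might become infinite on open sets, or everywhere. Under (H1)--(H2) and for uniform partitions, we prove the following.

\begin{enumerate}[(i)]
\item The equilibrium costs $V^N$ of the $N$-person games are at most $K(1+\log N)$. Along subsequences, $e^{-V^N}$ converges locally uniformly on $[0,T]\times\R^n$ to a continuous function $e^{-V}$.
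\item The \emph{singular set} $\Gamma=\{V=+\infty\}$ is closed, and each of its time sections has measure zero. In fact $V(t,\cdot)$ is locally exponentially integrable, uniformly in $t$.
\item Outside $\Gamma$, the limit solves the equilibrium HJB equation classically and yields an equilibrium strategy. From any initial pair outside $\Gamma$, the resulting state never reaches $\Gamma$. From such pairs at time zero, the controls and states of the games converge in mean square.
\item On a terminal interval on which the equation has a bounded solution with bounded gradient, the whole sequence converges to that solution.
\end{enumerate}

In Example \ref{ex}, uncontrolled Brownian motion hits $\Gamma$ with positive probability. So the selves come to respect a state constraint which is absent from the data of the problem.

We state the limits of the result at once. The noise is additive, and the quadratic part of the cost has constant coefficients. For general $f$ and $g$ we construct approximate equilibria of the games, and exact ones for $f=g=0$; the convergence theorem covers both. Beyond the first singular time we prove convergence only along subsequences, and we do not claim that the limit is unique.

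The main difficulty is (ii). We attach to the pair (cost, backward state) a vector in a Hilbert space, whose length is $e^{-\text{cost}}$ and whose direction is a Gaussian centered at the backward state. One step of backward induction then becomes, up to a controlled error, a heat step followed by a projection onto a cone. In self-similar variables this is a nonlinear power iteration. Its Rayleigh quotient is almost monotone, and this prevents $e^{-V}$ from vanishing to infinite order.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 treats Example \ref{ex}. Section 5 proves the verification theorem, and Section 6 contains the remaining proofs.

\section{The Main Results}

\subsection{Preliminaries: Assumptions and Entropy}

Matrices carry the Frobenius norm, and gradients of scalar functions are rows.

\medskip
\noindent{\bf (H1)} The maps $h:\R^n\to\R^m$ and $h^0:\R^n\to\R$ are bounded and Lipschitz. The maps $g$ and $f$, from $[0,T]\times\R^n\times\R^n\times\R^m\times\R^{m\times n}$ to $\R^m$ and $\R$ respectively, are smooth and bounded, with bounded derivatives of each order.

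\medskip
\noindent{\bf (H2)} There is $\lambda_0>0$ such that $I+f_{uu}\ge\lambda_0I$.

\medskip
Under (H1), equation \eqref{state} is uniquely solvable (see \cite{Zhang}), and $|Y(s)|\le M:=\|h\|_\infty+T\|g\|_\infty$. The letter $K$ denotes a positive constant which depends only on $T,n,m,B,\lambda_0$ and the bounds in (H1), and which may change from line to line.

We write $\gamma_{x,s}$ for the Gaussian law with mean $x$ and covariance $sI$, and $P_s\varphi(x)=\gamma_{x,s}(\varphi)$, where $\mu(\varphi)=\int\varphi\,d\mu$. Further, $\Var_\mu(\varphi)=\mu(|\varphi-\mu(\varphi)|^2)$, and $\KL(\mu|\nu)$ is the relative entropy. The \emph{energy} of $u(\cdot)\in\U[t,t']$ is $\cE(u)=\frac12\E\int_t^{t'}|u(s)|^2ds$.

\begin{lemma}\label{lem:entropy}
{\rm(a)} Let $X(t)=x$ and $u(\cdot)\in\U[t,t+s]$. The law $\mu$ of $X(t+s)$ satisfies $\KL(\mu|\gamma_{x,s})\le\cE(u)$. If $d\nu/d\gamma_{x,s}$ is bounded above and away from zero, then some control gives $\mu=\nu$ and $\KL(\nu|\gamma_{x,s})=\cE(u)$.

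{\rm(b)} For bounded real $a$, one has $\mu(a)\le\KL(\mu|\nu)+\log\nu(e^a)$.

{\rm(c)} For bounded vector-valued $a$ and $d=\KL(\mu|\nu)<\infty$,
$$|\mu(a)-\nu(a)|\le2\sqrt{d\,\nu(|a|^2)}+\|a\|_\infty d,\qquad \mu(|a|^2)\le2\nu(|a|^2)+2\|a\|_\infty^2d.$$
\end{lemma}

Part (a) is due to F\"ollmer \cite{Follmer}; see also \cite{Lehec}. The control is the feedback $\nabla\log P_{t+s-\sigma}[d\nu/d\gamma_{x,s}]$ at time $\sigma$. Part (b) is the Gibbs inequality. For (c), put $\rho=d\mu/d\nu$ and use
$$\nu\big((\sqrt\rho-1)^2\big)\le d,\qquad\rho-1=2(\sqrt\rho-1)+(\sqrt\rho-1)^2,\qquad\rho\le2+2(\sqrt\rho-1)^2.$$

\subsection{The Multi-Person Differential Game}

Let $N\ge1$, $\delta=T/N$ and $t_k=k\delta$. Player $k$ observes $X(t_k)=x$ and chooses a control $u_k^x(\cdot)\in\U[t_k,t_{k+1}]$, jointly measurably in $x$ and the other variables. A family of such choices defines functions $(\Th_k,V_k)$ by backward induction, starting from $(\Th_N,V_N)=(h,h^0)$. For $u(\cdot)\in\U[t_k,t_{k+1}]$, solve the two equations in \eqref{state} on $[t_k,t_{k+1}]$ with $X(t_k)=x$ and $Y(t_{k+1})=\Th_{k+1}(X(t_{k+1}))$, and put
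$$J_k(x;u)=\E\Big[V_{k+1}(X(t_{k+1}))+\int_{t_k}^{t_{k+1}}\ell(s,X,u,Y,Z)ds\Big].$$
For $u=u_k^x$, set $\Th_k(x)=Y(t_k)$ and $V_k(x)=J_k(x;u_k^x)$. By uniqueness for the backward equation, $J_k(x;u)$ is the cost \eqref{cost} at $(t_k,x)$ when Player $k$ uses $u$ and the later players use their strategies.

\begin{definition}
Let $\eta\in[0,1]$. The family $\{u_k^x\}$ is an \emph{$\eta$-equilibrium} of the $N$-person game if
$$V_k(x)\le\inf_{u\in\U[t_k,t_{k+1}]}J_k(x;u)+\eta\delta\qquad\text{for all }0\le k<N,\ x\in\R^n.$$
\end{definition}

A $0$-equilibrium is an exact Markov subgame-perfect equilibrium. For any $\eta$-equilibrium we have $|\Th_k|\le M$ and $-K\le V_k\le KN$. We write $(\Th^N,V^N)(t,x)=(\Th_k,V_k)(x)$ for $t\in[t_k,t_{k+1})$, and $(\Th^N,V^N)(T,\cdot)=(h,h^0)$.

\begin{proposition}\label{prop:game}
Let {\rm(H1)} hold. An $\eta$-equilibrium exists for every $N$ and every $\eta\in(0,1]$. If $f=g=0$, a $0$-equilibrium exists for every $N$.
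\end{proposition}

\subsection{Equilibrium Strategy and Equilibrium HJB Equation}

A relatively open set $\cO\subseteq[0,T]\times\R^n$ is called \emph{full} if it contains $\{T\}\times\R^n$ and if, for every $t$, the set $\{x:(t,x)\notin\cO\}$ has Lebesgue measure zero. Put $\cO^\circ=\cO\cap\{t<T\}$.

\begin{definition}\label{def:eq}
Let $\cO$ be full. A Borel map $\Psi:\cO^\circ\to\R^n$ is an \emph{equilibrium strategy on $\cO$} if the following hold for every $(t,x)\in\cO^\circ$.
\begin{enumerate}[(a)]
\item The equation $dX=\Psi(s,X)ds+dW$, $X(t)=x$, has a unique strong solution. Its graph over $[t,T]$ lies in $\cO$ almost surely, and $\bar u(\cdot)=\Psi(\cdot,X(\cdot))$ belongs to $\U[t,T]$.
\item For $u\in\R^n$ and small $\e>0$, the control $u^\e(\cdot)$ which equals $u$ on $[t,t+\e)$ and is generated by $\Psi$ afterwards belongs to $\U[t,T]$, and
$$\liminf_{\e\to0^+}\frac{J(t,x;u^\e(\cdot))-J(t,x;\bar u(\cdot))}{\e}\ge0.$$
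\end{enumerate}
\end{definition}

The control $u^\e(\cdot)$ is well defined because the perturbed state at time $t+\e$ is Gaussian and $\cO$ is full. Deviations are not required to avoid the complement of $\cO$ during $[t,t+\e)$. For $\cO=[0,T]\times\R^n$ this is the usual notion \cite{BKM,WYZ}, written for deterministic initial states.

Define the Hamiltonian $\bH(s,x,u,y,z,p)=pu+\ell(s,x,u,y,z)$. Under (H1)--(H2) it has a unique minimizer $u=\psi(s,x,y,z,p)$. The map $\psi$ is smooth and Lipschitz, and
\begin{equation}\label{psi}
|\psi+p^\top|\le K,\qquad \bH(s,x,u,y,z,p)\ge\bH(s,x,\psi,y,z,p)+\tfrac{\lambda_0}2|u-\psi|^2.
\end{equation}
For Problem (Q), the equilibrium HJB equation of \cite{WYZ} reads
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\Th_t+\tfrac12\Delta\Th+\Th_x\Psi+g(t,x,\Psi,\Th,\Th_x)=0,\\
&V_t+\tfrac12\Delta V+\bH(t,x,\Psi,\Th,\Th_x,V_x)=0,\\
&\Psi=\psi(t,x,\Th,\Th_x,V_x),\qquad\Th(T,\cdot)=h,\quad V(T,\cdot)=h^0.
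\end{aligned}\right.
\end{equation}
A \emph{classical solution on $\cO$} is continuous on $\cO$ and of class $C^{1,2}$ on $\cO^\circ$. We extend it by $V=+\infty$ and $\Th=0$ outside $\cO$.

\begin{theorem}[Verification]\label{thm:ver}
Let {\rm(H1)--(H2)} hold, and let $(\Th,V)$ be a classical solution of \eqref{HJB} on a full set $\cO$. Suppose that $\Th$ is bounded, that $e^{-V}$ is bounded and continuous on $[0,T]\times\R^n$, and that $P_s[V(t,\cdot)](x)<\infty$ for all $(t,x)$ and $s\in(0,1]$. Then $\Psi$ is an equilibrium strategy on $\cO$. From each $(t,x)\in\cO^\circ$ its cost is $V(t,x)$, and its backward state is $(Y,Z)(s)=(\Th,\Th_x)(s,X(s))$.
\end{theorem}

\subsection{Vanishing Commitment on an Arbitrary Horizon}

The following is our main result.

\begin{theorem}\label{thm:main}
Let {\rm(H1)--(H2)} hold. For each $N$, take any $\eta_N$-equilibrium of the $N$-person game, where $\eta_N\to0$. Then
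\begin{equation}\label{logN}
-K\le V^N\le K(1+\log N).
\end{equation}
Moreover, every subsequence has a further subsequence for which there are a full set $\cO$ and a pair $(\Th,V)$ with the following properties.
\begin{enumerate}[\rm(i)]
\item The functions $e^{-V}$ and $e^{-V}\Th$ are bounded and uniformly continuous on $[0,T]\times\R^n$, and $\cO=\{V<\infty\}$. We have $e^{-V^N}\to e^{-V}$ locally uniformly on $[0,T]\times\R^n$, and $(\Th^N,V^N)\to(\Th,V)$ locally uniformly on $\cO$.
\item There is $\alpha>0$, depending only on the data, such that
$$P_s\big[e^{\alpha V(t,\cdot)}\big](x)\le K/s,\qquad(t,x)\in[0,T]\times\R^n,\quad s\in(0,1].$$
\item The pair $(\Th,V)$ is a classical solution of \eqref{HJB} on $\cO$.
\item The feedback $\Psi$ in \eqref{HJB} is an equilibrium strategy on $\cO$, with cost $V$.
\item Let $(0,x)\in\cO$. Let $(u^N,X^N,Y^N,Z^N)$ be the outcome of the game from $(0,x)$, and let $(\bar u,\bar X,\bar Y,\bar Z)$ be that of $\Psi$. Then
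$$\E\Big[\sup_{0\le s\le T}\big(|X^N-\bar X|^2+|Y^N-\bar Y|^2\big)+\int_0^T\big(|u^N-\bar u|^2+|Z^N-\bar Z|^2\big)ds\Big]\to0.$$
\end{enumerate}
\end{theorem}

With Proposition \ref{prop:game}, this gives an equilibrium strategy on a full set for every horizon. The next result shows that the construction extends the classical theory.

\begin{theorem}\label{thm:unique}
In the setting of Theorem \ref{thm:main}, suppose that \eqref{HJB} has a classical solution $(\tilde\Th,\tilde V)$ on $[t_0,T]\times\R^n$ which is bounded and uniformly continuous, with bounded spatial gradient. Then every limit $(\Th,V)$ coincides with it there. Hence the whole sequence $(\Th^N,V^N)$ converges to $(\tilde\Th,\tilde V)$ locally uniformly on $[t_0,T]\times\R^n$.
\end{theorem}

\begin{remark}
A term $\frac12\lan GY(t),Y(t)\ran+\lan c,Y(t)\ran$, with $G$ symmetric, may be added to the cost. By It\^o's formula, this replaces $B^\top B$ by $B^\top B-G$, adds $\frac12\lan Gh,h\ran+\lan c,h\ran$ to $h^0$, and adds $\lan Gy+c,g\ran$ to $f$. The last term can be cut off for $|y|>M$. The theorems apply provided that $B^\top B-G\ge0$ and the new $f$ satisfies (H2).
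\end{remark}

\section{Comparisons with the Existing Results}

\subsection{Comparison with Wang--Yong--Zhou \cite{WYZ}}

The framework of \cite{WYZ} allows general forward dynamics and recursive costs, which we do not treat. Its well-posedness theorem assumes that the coefficients, after substitution of the minimizer, are bounded with bounded derivatives. This excludes the quadratic terms of $\ell$. The linear-quadratic theory in \cite{WYZ,LuMa} includes such terms, but concerns linear state equations with linear $h$. Problem (Q) combines them with nonlinear $f,g,h,h^0$. Example \ref{ex} shows that the well-posedness theorem does not extend to this case, and Theorem \ref{thm:main} provides a replacement.

We avoid the failure of dynamic programming within a period as follows. Once the value $Y(t_k)$ is frozen as a parameter, the problem of Player $k$ is an entropy minimization, up to an error $O(\delta)$.

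\subsection{Comparison with Other Existence and Convergence Results}

In \cite{Yong,WYY}, each player faces a time-consistent problem, and convergence of the games is obtained under regularity conditions on the equilibrium HJB equation. The survey \cite{HeZhou} records convergence for general problems as open. Czichowsky \cite{Cz} proves a discrete-to-continuous limit for mean-variance portfolio selection. Nguwi--Privault \cite{NP} obtain weak limits of relaxed controls. Desmettre \cite{Des} proves first-order convergence, with controlled diffusion, near a given smooth equilibrium.

For the equation itself, Lei--Pun \cite{LeiPun} prove local well-posedness in the fully nonlinear case. L\"u--Ma--Wang \cite{LMW} prove global well-posedness for controlled diffusion, a compact control set and costs depending on the initial time. Wang--Yu--Zhang--Zhou \cite{WYZZ} construct relaxed equilibria by vanishing entropy regularization. These works cover features which Problem (Q) lacks. The new point in Theorem \ref{thm:main} is that no solution is assumed to exist, and that the convergence holds across singularities at which the equilibrium cost becomes infinite.

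\subsection{Quadratic Systems and Harmonic Maps}

Equation \eqref{HJB} is a system with quadratic growth in the gradient. The corresponding backward stochastic systems may have no solution \cite{FdR}. The global theory of Xing--\v Zitkovi\'c \cite{XZ} rests on an a priori bound for the solution, which fails here.

Let $f=g=0$, $B=I$ and $r=e^{-V}$. Then \eqref{HJB} becomes
$$r_t+\tfrac12\Delta r=\tfrac12r|\Th_x|^2,\qquad\Th_t+\tfrac12\Delta\Th+r^{-1}\Th_xr_x^\top=0.$$
After time reversal, this is the harmonic map heat flow into the cone with metric $dr^2+r^2|dy|^2$, and $\Gamma$ is the preimage of the vertex. We use no theorem on this flow, but several ideas come from its theory.

Frequency functions for singular targets go back to Gromov--Schoen \cite{GS}. The parabolic frequency is due to Poon \cite{Poon}; see \cite{LSSW} for heat flows into CAT(0) spaces. Alternating diffusion and projection is the scheme of Merriman--Bence--Osher \cite{MBO}, whose variational structure was found by Esedo\=glu--Otto \cite{EO}; see also \cite{LY}. The cone metric built from a Gaussian kernel appears in \cite{LMS}. Deducing continuity from a family of subsolutions is in the spirit of Caffarelli \cite{Caf}. The stopping-time argument in Lemma \ref{lem:tail} is a standard one from the theory of BMO martingales \cite{Kaz}.

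\section{A Mean-Variance Model}

We return to Example \ref{ex} and show that the singular set is needed.

\begin{proposition}\label{prop:ex}
For the data of Example \ref{ex}, the following hold.
\begin{enumerate}[\rm(a)]
\item There is an open interval $I\ni0$ such that, for every limit in Theorem \ref{thm:main} and every $x\in I$, the path $(s,x+W(s))_{0\le s\le1}$ meets $\Gamma$ with positive probability. In particular, $\sup V^N\to\infty$.
\item No Borel map $\Psi$ with $\sup_{t,x}|\Psi(t,x)|/(1+|x|)<\infty$ is an equilibrium strategy on $[0,1]\times\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\Psi=-V_x$ in \eqref{HJB}, and the two equations together say that $e^{-V-i\Th}$ solves $\varphi_t+\frac12\varphi_{xx}=0$. (Complex Cole--Hopf transforms and their zeros are studied in \cite{PS}.) The bounded solution with terminal value $e^{-ih}$ is $\Phi(t,x)=\E e^{-3i\sin(x+W(1-t))}$. In terms of Bessel functions $\mathsf J_k$,
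$$\Phi(0,0)=\mathsf J_0(3)+2\sum_{k\ge1}\mathsf J_{2k}(3)e^{-2k^2}<-\tfrac14+\tfrac15<0.$$
We used $\mathsf J_0(3)<-\frac14$, which follows from the first five terms of the power series, and $|\mathsf J_k|\le2^{-1/2}$ for $k\ge1$. Since $3<\pi$, there is an open interval $I\ni0$ on which
\begin{equation}\label{sector}
\Phi(0,x)\notin\{\rho e^{-i\theta}:\rho\ge0,\ |\theta|\le3\}.
\end{equation}

(a) The function $e^{-V-i\Th}$ is bounded and continuous, and solves the heat equation on $\cO^\circ$. If the path avoided $\Gamma$ almost surely, It\^o's formula would give $e^{-V-i\Th}(0,x)=\Phi(0,x)$. This contradicts \eqref{sector}, because $|\Th|\le3$. If $\sup V^N$ were bounded along a subsequence, some limit would have $\Gamma=\emptyset$.

(b) Let $\Psi$ be such an equilibrium strategy. Along its state process from $(t,x)$, put
$$\Th(t,x)=\E h(X(1)),\qquad\Xi(t,x)=\frac12\E\Big[h(X(1))^2+\int_t^1\Psi(s,X(s))^2ds\Big].$$
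By linear parabolic theory \cite{Krylov}, these functions are continuous, grow at most quadratically, and belong locally to $W^{1,2}_p$ for all $p<\infty$. With $\mathcal L=\partial_t+\frac12\partial_{xx}+\Psi\partial_x$, they satisfy $\mathcal L\Th=0$ and $\mathcal L\Xi=-\frac12\Psi^2$ almost everywhere. The cost of $\Psi$ is $V=\Xi-\frac12\Th^2\ge0$, and
$$J(t,x;u^\e)=\tfrac12\e u^2+P_\e[\Xi(t+\e,\cdot)](x+\e u)-\tfrac12\big(P_\e[\Th(t+\e,\cdot)](x+\e u)\big)^2.$$
Hence the quotient in Definition \ref{def:eq}(b) converges in $L^1_{\rm loc}$, and almost everywhere along a subsequence, to $\frac12u^2+uV_x-\frac12\Psi^2-\Psi V_x$. This limit is nonnegative for all rational $u$, so $\Psi=-V_x$ almost everywhere. Then $(\Th,V)$ solves \eqref{HJB} almost everywhere. The bounded function $e^{-V-i\Th}$ therefore equals $\Phi$, contradicting \eqref{sector}.
\end{proof}

\section{Verification Theorem}

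We begin with a short-time expansion, which is used again in Section 6. It requires the continuation data to be nearly affine only in a mean-square sense.

\begin{lemma}\label{lem:expand}
Let {\rm(H1)} hold. Fix $(t,x)$, $v\in\R$, $y\in\R^m$, $p\in\R^{1\times n}$ and $z\in\R^{m\times n}$. Consider a sequence, with the index suppressed, of numbers $\delta\to0$, times $t'\to t$ and uniformly bounded Borel functions $(V',\Th')$. With $\gamma=\gamma_{x,\delta}$, assume that
\begin{gather*}
\lim_{\rho\to0}\limsup_{\delta\to0}\sup_{|x'-x|\le\rho}|(V',\Th')(x')-(v,y)|=0,\\
\Var_\gamma\big(V'(x')-px'\big)+\Var_\gamma\big(\Th'(x')-zx'\big)=o(\delta).
\end{gather*}
Let $u\in\U[t',t'+\delta]$ satisfy $\cE(u)=O(\delta)$. Let $(X,Y,Z)$ be the state on $[t',t'+\delta]$ with $X(t')=x$ and $Y(t'+\delta)=\Th'(X(t'+\delta))$. Then, with all integrals over $[t',t'+\delta]$,
\begin{align}
Y(t')&=\gamma(\Th')+\E\int\big[zu(s)+g(t,x,u(s),y,z)\big]ds+o(\delta),\label{exp1}\\
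\E\Big[V'(X(t'+\delta))+\int\ell\,ds\Big]&=\gamma(V')+\E\int\bH(t,x,u(s),y,z,p)ds+o(\delta).\label{exp2}
\end{align}
\end{lemma}

\begin{proof}
Write $X(t'+\delta)=x+D+\Delta W$ with $D=\int u\,ds$, and let $\mu$ be its law. Then $\E|D|^2=O(\delta^2)$ and $\KL(\mu|\gamma)=O(\delta)$. Put
$$a(x')=\big(V'(x')-\gamma(V')-p(x'-x),\ \Th'(x')-\gamma(\Th')-z(x'-x)\big).$$
Thus $\gamma(a)=0$ and $\gamma(|a|^2)=o(\delta)$. We claim that
\begin{equation}\label{amu}
\mu(a)=o(\delta),\qquad\mu(|a|^2)=o(\delta).
\end{equation}
Fix $\rho>0$. On the event $|D+\Delta W|>\rho$ we have $1+|D+\Delta W|^2\le C_\rho(|D|^2+|\Delta W|^4)$. Since $a$ grows at most linearly, the region $|x'-x|>\rho$ contributes $O(\delta^2)$ to the integrals of $|a|$ and $|a|^2$ under both $\mu$ and $\gamma$. On the ball $|x'-x|\le\rho$ we have $|a|\le\omega(\rho)+o(1)$, where $\omega(\rho)\to0$ as $\rho\to0$. Apply Lemma \ref{lem:entropy}(c) to the restriction of $a$ to this ball. It gives
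$$\limsup_{\delta\to0}\delta^{-1}\big(|\mu(a)|+\mu(|a|^2)\big)\le C\big(\omega(\rho)+\omega(\rho)^2\big),$$
with $C$ independent of $\rho$. This proves \eqref{amu}.

Let $a^\Th$ be the second component of $a$. The centered variable $\int(Z-z)dW$ differs by a constant from $a^\Th(X(t'+\delta))+zD+\int g\,ds$. Hence $\E\int|Z-z|^2ds=o(\delta)$. Also, $Y(s)$ is within $O(\delta)$ of the conditional expectation of $\Th'(X(t'+\delta))$, so $\sup_s\E|Y(s)-y|\to0$. By (H1), we may therefore replace $(s,X,Y,Z)$ by $(t,x,y,z)$ in $\E\int g\,ds$ and $\E\int\ell\,ds$, with error $o(\delta)$. Finally, \eqref{amu} gives $\mu(V')=\gamma(V')+p\,\E D+o(\delta)$ and $\mu(\Th')=\gamma(\Th')+z\,\E D+o(\delta)$. Both formulas follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
\emph{Step 1. The state does not reach the singular set.}
Fix $(t,x)\in\cO^\circ$. Since $\Psi$ is locally Lipschitz in $x$, the closed-loop equation has a unique local solution. For large $i$, let
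$$\tau_i=\inf\{s\ge t:V(s,X(s))\ge i\text{ or }|X(s)|\ge i\}\wedge(T-1/i).$$
By continuity of $e^{-V}$, the path stays in a compact subset of $\cO^\circ$ up to $\tau_i$. On $[t,\tau_i]$, equation \eqref{HJB} gives
\begin{equation}\label{ito}
dV(s,X)=-\ell\,ds+V_xdW,\qquad d\Th(s,X)=-g\,ds+\Th_xdW,
\end{equation}
where $\ell$ and $g$ are evaluated at $(s,X,\Psi,\Th,\Th_x)$. By \eqref{psi}, $\ell\ge\frac12|\Psi|^2-K\ge\frac38|V_x|^2-K$. So the drift of $e^{V/2}$ is at most $Ke^{V/2}$. As $V$ is bounded below,
\begin{equation}\label{UI}
\sup_i\E e^{V(\tau_i,X(\tau_i))/2}<\infty,\qquad\sup_i\E\int_t^{\tau_i}|\Psi|^2ds<\infty.
\end{equation}
Thus $\Prob(\tau_i<T-1/i)\to0$. The solution exists on $[t,T)$, stays in $\cO$, has finite energy, and extends continuously to $T$.

\emph{Step 2. The cost.}
Since $\Th$ and $g$ are bounded, $\int\Th_xdW$ is a bounded martingale. Hence $(\Th,\Th_x)(s,X(s))$ is the backward state. By \eqref{UI}, the variables $V(\tau_i,X(\tau_i))$ are uniformly integrable, and they converge to $h^0(X(T))$. Taking expectations in \eqref{ito} gives $J(t,x;\bar u)=V(t,x)$. In particular, $\cE(\bar u)\le V(t,x)+K$.

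\emph{Step 3. Deviations.}
Under $u^\e$, the state at time $t+\e$ has law $\gamma_{x+\e u,\e}$, under which $V(t+\e,\cdot)$ is integrable. By Step 2, $u^\e\in\U[t,T]$ and
$$J(t,x;u^\e)=\E\Big[V(t+\e,X(t+\e))+\int_t^{t+\e}\ell\,ds\Big],\qquad Y(t+\e)=\Th(t+\e,X(t+\e)).$$
Take $L>V(t,x)$. Apply \eqref{exp2} with $\delta=\e$, $V'=V(t+\e,\cdot)\wedge L$ and $\Th'=\Th(t+\e,\cdot)$, and use the $C^{1,2}$ regularity near $(t,x)$. We obtain
$$J(t,x;u^\e)\ge V(t,x)+\e\big[V_t+\tfrac12\Delta V+\bH(t,x,u,\Th,\Th_x,V_x)\big]+o(\e).$$
The bracket is nonnegative by \eqref{HJB} and \eqref{psi}.
\end{proof}

\section{Some Proofs}

Throughout this section, $r_k=e^{-V_k}$, so that $0<r_k\le K$. The constants in Subsections 6.1--6.3 are the same for all $N$, all $\eta\in[0,1]$ and all $\eta$-equilibria.

\subsection{One Period of the Game}

Fix $k<N$ and $x$. Write $\gamma=\gamma_{x,\delta}$ and $(\Th',V',r')=(\Th_{k+1},V_{k+1},r_{k+1})$. For $|y|\le M$, define
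$$R(y)=\gamma\big(r'e^{-|B(\Th'-y)|^2/2}\big),\qquad d\nu_y=\frac{r'e^{-|B(\Th'-y)|^2/2}}{R(y)}d\gamma,\qquad R^*=\max_{|y|\le M}R(y).$$
Let $u\in\U[t_k,t_{k+1}]$, let $\mu$ be the law of $X(t_{k+1})$, and put $y_u=Y(t_k)$. Since $\int ZdW=\Th'(X(t_{k+1}))-y_u+\int g\,ds$, we have
\begin{equation}\label{one}
|\mu(\Th')-y_u|\le K\delta,\qquad\big|J_k(x;u)-\cE(u)-\mu(V')-\tfrac12\Var_\mu(B\Th')\big|\le K\delta.
\end{equation}
By the first inequality, $\Var_\mu(B\Th')$ may be replaced by $\mu(|B(\Th'-y_u)|^2)$ in the second. For every $y$,
$$\KL(\mu|\gamma)+\mu(V')+\tfrac12\mu(|B(\Th'-y)|^2)=\KL(\mu|\nu_y)-\log R(y).$$
Now apply Lemma \ref{lem:entropy}(a). For an upper bound, use the control which produces $\nu_y$ for a maximizer $y$ of $R$, together with $\Var_\mu(B\Th')\le\mu(|B(\Th'-y)|^2)$. We get
\begin{equation}\label{gibbs}
J_k(x;u)\ge\KL(\mu|\nu_{y_u})-\log R(y_u)-K\delta,\qquad\inf_uJ_k(x;u)\le-\log R^*+K\delta.
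\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:game}]
We use backward induction, with $(\Th',V')$ bounded and Borel. For fixed $u$, the law of $X(t_{k+1})-x$ is absolutely continuous and does not depend on $x$. Hence $(\Th',V')(X(t_{k+1}))$ depends continuously on $x$ in $L^2$, and $J_k(\cdot;u)$ is continuous. By Lindel\"of's theorem, the infimum of this family of continuous functions equals the infimum of a countable subfamily. At each $x$, choose the first member which is within $\eta\delta$ of the infimum. The resulting $(\Th_k,V_k)$ is bounded and Borel.

If $f=g=0$, the errors in \eqref{one}--\eqref{gibbs} vanish. Choose a maximizer $y$ of $R$ in a Borel way. The control which produces $\nu_y$ is then optimal.
\end{proof}

For an $\eta$-equilibrium, put $\theta=\Th_k(x)$, $\nu=\nu_\theta$, $R=R(\theta)$ and
$$v=\nu(|\Th'-\theta|^2),\qquad v_B=\nu(|B(\Th'-\theta)|^2).$$

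\begin{lemma}\label{lem:step}
We have
\begin{gather}
|\log r_k(x)-\log R|\le K\delta,\label{s1}\\
|\nu(\Th'-\theta)|\le K(\delta+\sqrt{\delta v}),\qquad|B\nu(\Th'-\theta)|\le K(\delta+\sqrt{\delta v_B}),\label{s2}\\
0\le\log(R^*/R)\le K\delta(\delta+v_B).\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mu$ correspond to $u_k^x$. By \eqref{gibbs},
$$\KL(\mu|\nu)-\log R-K\delta\le V_k(x)\le-\log R^*+K\delta.$$
This gives \eqref{s1}, $\KL(\mu|\nu)\le K\delta$ and $\log(R^*/R)\le K\delta$. Then \eqref{s2} follows from \eqref{one} and Lemma \ref{lem:entropy}(c).

For \eqref{s3}, let $|y|\le M$, $\zeta=B(y-\theta)$ and $b=B\nu(\Th'-\theta)$. Since $\zeta$ and $\Th'$ are bounded,
$$\log\frac{R(y)}R=-\frac{|\zeta|^2}2+\log\nu\big(e^{\lan\zeta,B(\Th'-\theta)\ran}\big)\le\lan\zeta,b\ran-\Big(\frac12-K_1v_B\Big)|\zeta|^2$$
for a constant $K_1$. If $K_1v_B\le\frac14$, the right side is at most $|b|^2\le K\delta(\delta+v_B)$. Otherwise, \eqref{s3} follows from $\log(R^*/R)\le K\delta$.
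\end{proof}

\subsection{Compactness}

Choose $A\ge1$ such that $e^{|B\zeta|^2/2}-1\le(A-1)|\zeta|^2$ for $|\zeta|\le2M$. For $|a|\le M$, put
$$\varphi_k^a=r_k\big(A|\Th_k-a|^2-1\big).$$

\begin{lemma}\label{lem:sub}
There is a constant $K_0$ such that, for $\varphi=r$ and for each $\varphi=\varphi^a$,
$$\varphi_k\le P_{t_l-t_k}\varphi_l+K_0(t_l-t_k),\qquad0\le k<l\le N.$$
\end{lemma}

\begin{proof}
It suffices to take $l=k+1$. For $r$, use \eqref{s1} and $R\le\gamma(r')$. For $\varphi^a$, let $\beta(y)=1-A|y-a|^2$. Since $\beta\le1$, the choice of $A$ and \eqref{s2} give
\begin{align*}
\frac{\gamma(r'\beta(\Th'))}R&=\nu\big(\beta(\Th')e^{|B(\Th'-\theta)|^2/2}\big)\le\nu(\beta(\Th'))+(A-1)v\\
&=\beta(\theta)+\beta_y(\theta)\nu(\Th'-\theta)-v\le\beta(\theta)+K(\delta+\sqrt{\delta v})-v\le\beta(\theta)+K\delta.
\end{align*}
Multiply by $R$ and use $|R-r_k(x)|\le K\delta$.
\end{proof}

\begin{proposition}\label{prop:compact}
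Let $\omega_k=(r_k,r_k\Th_k)$. For each $\e\in(0,1)$ there are $\rho,\delta_0>0$ such that, if $\delta\le\delta_0$, then
$$|\omega_k(x)-\omega_j(x')|\le K\sqrt\e\qquad\text{whenever }0\le t_j-t_k\le\rho^2,\ |x-x'|\le\rho.$$
\end{proposition}

\begin{proof}
Regard our functions as defined on grid points $\xi=(t_j,x')$. We first record that, for two grid points $\xi$ and $\xi_0$,
\begin{equation}\label{order}
\varphi(\xi)\le\varphi(\xi_0)+K\e\ \text{ for $\varphi=r$ and all }\varphi=\varphi^a\quad\Longrightarrow\quad|\omega(\xi)-\omega(\xi_0)|\le K\sqrt\e.
\end{equation}
Indeed, the choice $a=\Th(\xi_0)$ gives $Ar(\xi)|\Th(\xi)-a|^2+r(\xi_0)-r(\xi)\le K\e$, while $r(\xi)-r(\xi_0)\le K\e$.

If $T-t_k\le\e^2$, Lemma \ref{lem:sub} and the Lipschitz continuity of $\varphi_N$ give $\varphi_j\le\varphi_N+K\e$ for all $j\ge k$. The assertion then follows from \eqref{order}, with any $\rho\le\e$. So assume $T-t_k>\e^2$.

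Let $\mathfrak S$ consist of $r$ and of the $\varphi^a$ with $a$ in a finite $\e$-net of the ball $|a|\le M$. Let $q\ge2$ be its cardinality, and put $\e'=\e/q$. Choose $L\ge1$ with $\gamma_{0,1}(|x|>L)\le\e'$. Next choose an integer $D\ge2$ so large that
\begin{equation}\label{TV}
\|\gamma_{x',Ds-\sigma}-\gamma_{x,Ds}\|_{\rm TV}\le\e'\qquad\text{if }0\le\sigma\le s,\ |x'-x|\le L\sqrt s.
\end{equation}
By scaling, $D$ does not depend on $s$. Fix an integer $I\ge q/\e$, and set
$$\bar s=D^{-I}\min\{\e^2,\e'\},\qquad\delta_0=\bar s/2,\qquad\rho=\sqrt{\bar s/2}.$$
Take a multiple $s_0$ of $\delta$ in $[\bar s/2,\bar s]$, and put $s_i=D^is_0$ for $i\le I$.

By Lemma \ref{lem:sub}, $m_\varphi(s)=P_s\varphi_{k+s/\delta}(x)+K_0s$ is nondecreasing along multiples of $\delta$, and it is bounded by $K$. Hence some $s=s_i$ with $i<I$ satisfies
$$\sum_{\varphi\in\mathfrak S}\big[m_\varphi(Ds)-m_\varphi(s)\big]\le Kq/I\le K\e.$$
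Let $\mathcal Q$ be the set of grid points with $0\le t_j-t_k\le s$ and $|x'-x|\le L\sqrt s$. By Lemma \ref{lem:sub} and \eqref{TV},
$$\varphi\le c_\varphi:=m_\varphi(Ds)+K\e'\quad\text{on }\mathcal Q.$$
Consider the function $\sum_{\varphi\in\mathfrak S}(c_\varphi-\varphi_{k+s/\delta})$. It is bounded by $Kq$ in absolute value, and its mean under $\gamma_{x,s}$ is at most $K\e$. It is nonnegative on the ball $|x'-x|\le L\sqrt s$, whose complement has measure at most $\e'\le\frac12$. So it is at most $K\e$ at some point $x_0$ of this ball.

With $\xi_0=(t_k+s,x_0)$, we obtain $\varphi\le c_\varphi\le\varphi(\xi_0)+K\e$ on $\mathcal Q$ for every $\varphi\in\mathfrak S$. This extends to every $\varphi^a$, because $\varphi^a$ is Lipschitz in $a$. Now apply \eqref{order}, noting that $s\ge\rho^2$.
\end{proof}

By the Arzel\`a--Ascoli argument, every subsequence has a further one along which $e^{-V^N}$ and $e^{-V^N}\Th^N$ converge locally uniformly to bounded, uniformly continuous limits. Fix such a subsequence, and write the limits as $r$ and $r\Th$. Put
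$$V=-\log r,\qquad\cO=\{r>0\}.$$
This proves Theorem \ref{thm:main}(i). It remains, among other things, to show that $\cO$ is full.

\subsection{The Frequency Inequality}

In the Hilbert space $\mathbb H=L^2(\R^m)$, consider the unit vectors $\bk(y)=(2/\pi)^{m/4}e^{-|\,\cdot\,-By|^2}$. They satisfy
$$\lan\bk(y),\bk(y')\ran=e^{-|B(y-y')|^2/2},\qquad|\bk(y)-\bk(y')|\le|B(y-y')|.$$
Define $U_k=r_k\bk(\Th_k)$, so that $|U_k|=r_k$. In the notation of Subsection 6.1, let $U'=U_{k+1}$ and $\bar U=\gamma(U')$. Then $R(y)=\lan\bar U,\bk(y)\ran$. In particular,
\begin{equation}\label{Rstar}
R^*\le|\bar U|,\qquad\lan\bar U,U'(x')\ran\le R^*|U'(x')|\quad\text{for every }x'\in\R^n.
\end{equation}
The next lemma says that $U_k(x)$ is almost a nearest point to $\bar U$ in the cone $\{\rho\bk(y):\rho\ge0,\ |y|\le M\}$.

\begin{lemma}\label{lem:proj}
We have
$$2\lan U_k(x),\bar U\ran-|U_k(x)|^2\ge(R^*)^2-K\delta\big[\delta\,\gamma(|U'|^2)+\Var_\gamma(U')\big].$$
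\end{lemma}

\begin{proof}
The left side equals $R^2-(r_k(x)-R)^2$. By \eqref{s1} and \eqref{s3}, it is at least $(R^*)^2[1-K\delta(\delta+v_B)]$. Since $(R^*)^2\le\gamma(|U'|^2)$ and $R^*\le KR$, it suffices to prove
$$R^2v_B\le K\big[\Var_\gamma(U')+\delta R^2\big].$$
Let $x_1,x_2$ be two integration variables, and put $\zeta=B(\Th'(x_1)-\Th'(x_2))$. Using that $\zeta$ is bounded and that $r'd\gamma\ge R\,d\nu$, we find
\begin{align*}
\Var_\gamma(U')&=\frac12\iint|U'(x_1)-U'(x_2)|^2d\gamma\,d\gamma\ge\iint r'(x_1)r'(x_2)\big(1-e^{-|\zeta|^2/2}\big)d\gamma\,d\gamma\\
&\ge\frac{R^2}K\iint|\zeta|^2d\nu\,d\nu=\frac{2R^2}K\big(v_B-|B\nu(\Th'-\theta)|^2\big).
\end{align*}
By \eqref{s2}, $|B\nu(\Th'-\theta)|^2\le K\delta$.
\end{proof}

In the rest of this subsection, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(\gamma_{0,1};\mathbb H)$, or of its scalar version. Let
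$$S_\tau F(\xi)=\int F\big(e^{-\tau}\xi+\sqrt{1-e^{-2\tau}}\,\xi'\big)\gamma_{0,1}(d\xi')$$
be the Ornstein--Uhlenbeck semigroup. Each $S_\tau$ is self-adjoint, with eigenvalues $e^{-i\tau}$, $i=0,1,\dots$. For $F\ne0$, define the \emph{frequency}
$$\lambda_\tau(F)=\frac{(F,F-S_\tau F)}{\tau\|F\|^2}.$$
By the spectral decomposition, $\lambda_\tau(F)$ is nonincreasing in $\tau$, and it tends to $\|\nabla F\|^2/\|F\|^2\in[0,\infty]$ as $\tau\to0$.

\begin{proposition}\label{prop:freq}
There is $\Lambda\ge2$, depending only on the data, with the following property. Let $0\le j\le N$, $x_0\in\R^n$ and $\Lambda\delta\le s\le1$. Then
\begin{equation}\label{freq}
\lambda_\tau\big(U_j(x_0+\sqrt s\,\cdot)\big)\le\Lambda\quad\text{for }\tau\ge\frac\delta{2s},\qquad\quad P_s[r_j^2](x_0)\ge\frac{s^{2\Lambda}}K.
\end{equation}
\end{proposition}

\begin{proof}
For $k\ge j$, put
$$s_k=s+t_k-t_j,\qquad F_k(\xi)=U_k(x_0+\sqrt{s_k}\,\xi),\qquad\tau_k=\tfrac12\log(s_{k+1}/s_k).$$
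Then $(P_\delta U_{k+1})(x_0+\sqrt{s_k}\,\xi)=S_{\tau_k}F_{k+1}(\xi)$. Moreover, $\tau_k$ decreases in $k$, and
$$\frac\delta{2(T+1)}\le\tau_k\le\frac\delta{2s}\qquad(j\le k<N).$$
By (H1), $\|F_N\|\ge1/K$ and $\lambda_\tau(F_N)\le\|\nabla F_N\|^2/\|F_N\|^2\le K_2$ for all $\tau$, with a constant $K_2\ge1$. This settles the case $j=N$.

Fix $k$ with $j\le k<N$, and abbreviate $F=F_{k+1}$, $G=F_k$, $\tau=\tau_k$, $S=S_\tau$ and $\lambda=\lambda_\tau(F)$. Put
$$p=\frac{(F,SF)}{\|F\|^2}=1-\tau\lambda,\qquad q=\frac{(G,SG)}{\|G\|^2}=1-\tau\lambda_\tau(G).$$
Regard $R^*$ as a function of $\xi$ through $x=x_0+\sqrt{s_k}\,\xi$. By \eqref{Rstar}, $(F,SF)\le\|R^*\|\|F\|$, that is,
\begin{equation}\label{pR}
\|R^*\|\ge p\|F\|.
\end{equation}
The integral of $\gamma(|U'|^2)$ over $\xi$ is $\|F\|^2$. That of $\Var_\gamma(U')$ is $\|F\|^2-\|SF\|^2\le2\tau\lambda\|F\|^2$. Since $S$ is nonnegative, the Cauchy--Schwarz inequality, Lemma \ref{lem:proj} and \eqref{pR} give
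$$pq\|F\|^2\ge\frac{(G,SF)^2}{\|G\|^2}\ge2(G,SF)-\|G\|^2\ge\big[p^2-K\delta(\delta+\tau\lambda)\big]\|F\|^2.$$
If $\tau\lambda\le\frac12$, then $p\ge\frac12$, and so $q\ge p-K\delta(\delta+\tau\lambda)$. Dividing by $\tau$ and using $\delta/\tau\le2(T+1)$, we obtain a constant $K_3$ such that
\begin{equation}\label{mono}
\tau_k\lambda_{\tau_k}(F_{k+1})\le\tfrac12\quad\Longrightarrow\quad1+\lambda_{\tau_k}(F_k)\le(1+K_3\delta)\big(1+\lambda_{\tau_k}(F_{k+1})\big).
\end{equation}
For $k>j$ we also have $\lambda_{\tau_{k-1}}(F_k)\le\lambda_{\tau_k}(F_k)$, because $\tau_{k-1}\ge\tau_k$.

Set $\Lambda=e^{K_3T}(1+K_2)$. The condition $s\ge\Lambda\delta$ ensures $\tau_k\Lambda\le\frac12$. Backward induction on \eqref{mono} therefore shows that $\lambda_{\tau_k}(F_{k+1})\le\Lambda$ and $\lambda_{\tau_k}(F_k)\le\Lambda$ for $j\le k<N$. The first part of \eqref{freq} follows. Finally, by \eqref{s1}, \eqref{s3} and \eqref{pR},
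$$\|F_k\|\ge e^{-K\delta}\|R^*\|\ge e^{-K\delta}(1-\Lambda\tau_k)\|F_{k+1}\|\ge e^{-K\delta-2\Lambda\tau_k}\|F_{k+1}\|.$$
Multiply these inequalities and use $\sum_k2\tau_k=\log(s_N/s)$. This gives $\|F_j\|\ge s^\Lambda/K$, which is the second part of \eqref{freq}.
\end{proof}

\begin{proof}[Proof of \eqref{logN}]
If $\Lambda\delta>1$, then $N$ is bounded and there is nothing to prove. Otherwise, let $p$ be the exponent conjugate to $2\Lambda$. The density of $\gamma_{x,\Lambda\delta}$ with respect to $\gamma_{x,\delta}$ has a finite $L^p(\gamma_{x,\delta})$ norm, independent of $\delta$. By \eqref{freq} and H\"older's inequality,
$$\delta^{2\Lambda}/K\le P_{\Lambda\delta}[r_{k+1}^2](x)\le K\big(P_\delta r_{k+1}(x)\big)^{1/(2\Lambda)}.$$
Since $r_k(x)\ge P_\delta r_{k+1}(x)/K$ by \eqref{s1}, the bound follows.
\end{proof}

\begin{lemma}\label{lem:tail}
Assertion {\rm(ii)} of Theorem \ref{thm:main} holds. In particular, $\cO$ is full.
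\end{lemma}

\begin{proof}
Fix $t$. For any $F$ we have $(F,S_\tau F)\le(|F|,S_\tau|F|)$, and hence $\lambda_\tau(|F|)\le\lambda_\tau(F)$. In \eqref{freq}, let first $N\to\infty$ with $t_j\to t$, and then $\tau\to0$. For every $x$ and $s\in(0,1]$, the function $\varphi=r(t,x+\sqrt s\,\cdot)$ satisfies
$$\|\varphi\|^2\ge s^{2\Lambda}/K,\qquad\|\nabla\varphi\|^2\le\Lambda\|\varphi\|^2.$$
Gross's inequality \cite{Gross} states that $\gamma_{0,1}\big(\varphi^2\log(\varphi^2/\|\varphi\|^2)\big)\le2\|\nabla\varphi\|^2$. The left side is therefore at most $2\Lambda\|\varphi\|^2$, for all centers $x$ and all scales $s\le1$.

Now fix $x$ and $s$, and consider the bounded continuous martingale
$$\cM(\sigma)=P_{s-\sigma}[r(t,\cdot)^2](x+W(\sigma)),\qquad0\le\sigma\le s.$$
Let $\sigma_i$ be the first time at which $\cM=2^{-i}\cM(0)$, with $\sigma_i=\infty$ if there is none. Work on $\{\sigma_i\le s\}$, conditionally on the past at $\sigma_i$. By the strong Markov property, $L=\cM(s)/\cM(\sigma_i)$ satisfies $\E L=1$ and $\E[L\log L]\le2\Lambda$. By optional stopping, $\E[L;\sigma_{i+1}\le s]\le\frac12$. Hence, for $b>1$,
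$$\frac12\le\E[L;\sigma_{i+1}=\infty]\le b\,\Prob(\sigma_{i+1}=\infty)+\frac{2\Lambda+1}{\log b}.$$
With $\log b=4(2\Lambda+1)$, the conditional probability of $\sigma_{i+1}=\infty$ is at least $1/(4b)$. Thus
$$\Prob\big(\cM(s)\le2^{-i}\cM(0)\big)\le\Big(1-\frac1{4b}\Big)^i,\qquad i\ge0.$$
So $\cM(s)>0$ almost surely, and $\E[(\cM(0)/\cM(s))^{\alpha/2}]\le K$ for some small $\alpha\le1/\Lambda$. Since $\cM(s)=e^{-2V(t,x+W(s))}$ and $\cM(0)\ge s^{2\Lambda}/K$, assertion (ii) follows.
\end{proof}

\subsection{Identification of the Limit}

We prove Theorem \ref{thm:main}(iii). The argument is local. Let $Q$ be an open cylinder with compact closure in $\cO\cap\{0<t<T\}$, and take $L>1+\sup_QV$. Put
$$w=(V,\Th),\qquad w_k=(V_k\wedge L,\Th_k),\qquad\varrho_k=w_k-P_\delta w_{k+1},\qquad\mathsf v_k(x)=\Var_{\gamma_{x,\delta}}(w_{k+1}).$$
The $w_k$ are uniformly bounded, and on $Q$ they converge uniformly to $w$. For large $N$, the truncation is inactive on $Q$. We work on a compact subset of $Q$. The constant $C$ may depend on this subset, on $L$ and on the test function $\zeta$ below. By \eqref{logN} and the Gaussian tail bound,
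\begin{equation}\label{trunc}
\text{for a fixed constant control, replacing $V_{k+1}$ by $V_{k+1}\wedge L$ changes $J_k$ by $o(\delta)$,}
\end{equation}
uniformly on the compact subset.

\medskip
\emph{Step 1. A pointwise bound.} We claim that
\begin{equation}\label{dom}
\cE(u_k^x)+|\varrho_k(x)|\le C(\delta+\mathsf v_k(x)),
\end{equation}
with $C$ independent of $\zeta$. Let $V'=V_{k+1}\wedge L$ and $\cE=\cE(u_k^x)$, and let $\mu$ be the law produced by $u_k^x$. Comparison with the zero control, using \eqref{one} and \eqref{trunc}, gives $V_k(x)\le\gamma(V')+C(\delta+\mathsf v_k)$. On the other hand, by \eqref{one} and Lemma \ref{lem:entropy}(a),(b),
$$V_k(x)+K\delta\ge\cE+\mu(V')\ge\tfrac12\cE-\tfrac12\log\gamma(e^{-2V'})\ge\tfrac12\cE+\gamma(V')-C\mathsf v_k.$$
This bounds $\cE$ and the first component of $\varrho_k$. By \eqref{one} and Lemma \ref{lem:entropy}(c), the other components are at most $K(\delta+\sqrt{\cE\mathsf v_k}+\cE)$.

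\medskip
\emph{Step 2. Strong convergence of the gradients.}
Let $\zeta\in C_c^\infty(Q)$. Suppose that uniformly bounded functions $\chi_k$ converge uniformly to $\chi$ on $Q$. Summation by parts and the symmetry of $P_\delta$ give
\begin{equation}\label{parts}
\sum_k\int\zeta(t_k,\cdot)(\chi_k-P_\delta\chi_{k+1})dx\longrightarrow\iint\chi\,(\zeta_t-\tfrac12\Delta\zeta)\,dxdt.
\end{equation}
Let $\varphi(t,x)$ be smooth and bounded, with bounded derivatives. Put $d_k=w_k-\varphi(t_k,\cdot)$, $\mathsf v_k^\varphi(x)=\Var_{\gamma_{x,\delta}}(d_{k+1})$ and
$$\varrho_k^\varphi=d_k-P_\delta d_{k+1}=\varrho_k+\delta(\varphi_t+\tfrac12\Delta\varphi)(t_k,\cdot)+o(\delta).$$
Then
$$\mathsf v_k^\varphi=P_\delta|d_{k+1}|^2-|d_k|^2+\lan d_k+P_\delta d_{k+1},\varrho_k^\varphi\ran.$$
For $\zeta\ge0$ and $\sigma=\sup_{{\rm supp}\,\zeta}|w-\varphi|$, formula \eqref{parts} with $\chi_k=|d_k|^2$ yields
\begin{equation}\label{energy}
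\sum_k\int\zeta\mathsf v_k^\varphi dx\le C\sigma^2+(2\sigma+o(1))\sum_k\int\zeta|\varrho_k^\varphi|dx+o(1).
\end{equation}

First take $\varphi$ constant and $\zeta$ of small support. Since $w$ is continuous, $\sigma$ can be made so small that \eqref{dom} absorbs the sum on the right. Hence $\sum_k\int\mathsf v_k\,dx$ and $\sum_k\int|\varrho_k|dx$ are locally bounded. By \eqref{parts}, $w_t+\frac12\Delta w$ is a Radon measure on $Q$.

Next let $\varphi^\e$ be mollifications of $w$, cut off away from the support of $\zeta$. Then $\iint\zeta|\varphi_t^\e+\frac12\Delta\varphi^\e|\le C$ uniformly in $\e$, and \eqref{energy} gives
\begin{equation}\label{moll}
\lim_{\e\to0}\limsup_{N\to\infty}\sum_k\int\zeta\,\mathsf v_k^{\varphi^\e}dx=0.
\end{equation}
For smooth $\varphi$, we have $\delta^{-1}\Var_{\gamma_{x,\delta}}(\varphi)\to|\varphi_x|^2$. So \eqref{moll} and the triangle inequality for standard deviations show that $\sqrt\zeta\,\varphi_x^\e$ is Cauchy in $L^2$. Hence $w_x\in L^2_{\rm loc}(Q)$, and $\varphi_x^\e\to w_x$ in $L^2(\zeta\,dxdt)$. For $t\in[t_k,t_{k+1})$, define
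$$a^N(t,x)=\delta^{-1}\Var_{\gamma_{x,\delta}}\big(x'\mapsto w_{k+1}(x')-w_x(t,x)x'\big).$$
For each fixed $\e$, we have $\sqrt{a^N}\le(\mathsf v_k^{\varphi^\e}/\delta)^{1/2}+|\varphi_x^\e-w_x|+o(1)$. We conclude that
\begin{equation}\label{aN}
a^N\to0\quad\text{in }L^1_{\rm loc}(Q),\qquad\mathsf v_k/\delta\le2a^N+2|w_x|^2.
\end{equation}

\emph{Step 3. The equation.}
Pass to a subsequence along which $a^N\to0$ almost everywhere, and fix a point $(t,x)$ of convergence. Set $(y,z,p)=(\Th,\Th_x,V_x)(t,x)$ and $\Psi=\psi(t,x,y,z,p)$. Abbreviate $\bH(u)=\bH(t,x,u,y,z,p)$.

By \eqref{dom} and \eqref{aN}, $\cE(u_k^x)=O(\delta)$. So Lemma \ref{lem:expand} applies to $w_{k+1}$, both with the control $u_k^x$ and with the constant control $\Psi$. Using \eqref{trunc} and $\eta_N\to0$, we get
$$\gamma(V')+\E\int_{t_k}^{t_{k+1}}\bH(u_k^x(s))ds+o(\delta)\le V_k(x)\le\gamma(V')+\delta\bH(\Psi)+o(\delta).$$
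By \eqref{psi},
\begin{equation}\label{control}
\frac1\delta\,\E\int_{t_k}^{t_{k+1}}|u_k^x(s)-\Psi(t,x)|^2ds\to0.
\end{equation}
Together with \eqref{exp1}, this yields
$$\varrho_k(x)/\delta\longrightarrow\bF(t,x,w,w_x):=\big(\bH(\Psi),\ z\Psi+g(t,x,\Psi,y,z)\big).$$
By \eqref{dom} and \eqref{aN}, the functions $\varrho_k/\delta$ are locally uniformly integrable, so the convergence holds in $L^1_{\rm loc}(Q)$. Formula \eqref{parts} now shows that
\begin{equation}\label{weak}
w_t+\tfrac12\Delta w+\bF(t,x,w,w_x)=0
\end{equation}
in the sense of distributions. The argument applies to every subsequence. Hence \eqref{control} holds locally in measure along the entire subsequence fixed in Subsection 6.2.

\medskip
\emph{Step 4. Regularity.}
We use the following result of Giaquinta--Struwe \cite{GS1,GS2}. If $w$ is continuous, $w_x\in L^2_{\rm loc}$, and $w_t+\frac12\Delta w$ is a function bounded by $K(1+|w_x|^2)$, then $w_x$ is locally H\"older continuous. (The smallness condition on $\sup|w|$ in those papers is met on a small cylinder after subtracting a constant.) Since $|\bF|\le K(1+|w_x|^2)$, this result and Schauder's estimates show that $w$ is a classical solution of \eqref{weak}.

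The estimates at a point $(t,x)$ involve only a cylinder lying after time $t$, and depend on $w$ only through its bound and modulus of continuity there. They therefore persist up to $t=0$. This proves (iii). Assertion (iv) follows from (i)--(iii) and Theorem \ref{thm:ver}.

\subsection{Convergence of the Outcomes}

We prove Theorem \ref{thm:main}(v). Since $J(0,x;u^N)=V^N(0,x)\to V(0,x)<\infty$, the energies $\cE(u^N)$ are bounded. Extend $\Psi$ by zero outside $\cO^\circ$. For $t\in[t_k,t_{k+1})$, write $[t]=t_k$ and
$$D^N(t,x')=\frac1\delta\,\E\int_{t_k}^{t_{k+1}}1\wedge|u_k^{x'}(s)-\Psi(t_k,x')|\,ds.$$
By \eqref{control}, the continuity of $\Psi$ on $\cO^\circ$ and the fullness of $\cO$, we have $D^N\to0$ locally in measure. Hence $\int_\delta^T\gamma_{x,[t]}(D^N(t,\cdot))dt\to0$. Lemma \ref{lem:entropy}(a),(b) gives, for $t\ge\delta$ and any $c>0$,
$$\E D^N(t,X^N([t]))\le c^{-1}\big[\cE(u^N)+e^c\gamma_{x,[t]}(D^N(t,\cdot))\big].$$
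Integrate in $t$, let $N\to\infty$, and then let $c\to\infty$. It follows that
\begin{equation}\label{meas}
u^N(s)-\Psi([s],X^N([s]))\to0\quad\text{in measure for }ds\otimes d\Prob.
\end{equation}

Let $\mathcal K\subset\cO^\circ$ be compact. Let $\Psi'$ be bounded and Lipschitz on $[0,T]\times\R^n$ and equal to $\Psi$ on $\mathcal K$, and let $X'$ be its state process from $(0,x)$. Denote by $\sigma_N$ the first grid time at which $(t_k,X^N(t_k))\notin\mathcal K$. By \eqref{meas} and the energy bound,
$$\E\int_0^{\sigma_N}|u^N(s)-\Psi'(s,X^N(s))|ds\to0.$$
Gronwall's inequality then gives $\E\sup_{s\le\sigma_N}|X^N(s)-X'(s)|\to0$.

Fix $T'<T$, and consider the event that the graph of $\bar X$ over $[0,T']$ lies in the relative interior of $\mathcal K$. On this event $X'=\bar X$ on $[0,T']$, and the probability that also $\sigma_N\le T'$ tends to zero. By Theorem \ref{thm:ver}, these events exhaust the probability space as $\mathcal K$ increases to $\cO^\circ$. Hence $u^N\to\bar u$ in measure, and so in $L^1$.

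The standard stability estimate for backward equations \cite{Zhang}, with bounded convergence, now gives the stated convergence of $(Y^N,Z^N)$. Thus all terms of $J(0,x;u^N)$ other than the energy converge to those of $J(0,x;\bar u)$. Since $J(0,x;u^N)\to V(0,x)=J(0,x;\bar u)$, we get $\cE(u^N)\to\cE(\bar u)$. Therefore $u^N\to\bar u$ in $L^2$, and the convergence of $X^N$ follows. The proof of Theorem \ref{thm:main} is complete. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Let $w=(V,\Th)$ be a limit, and put $\tilde w=(\tilde V,\tilde\Th)$. Let $t_1\in[t_0,T]$ be the smallest time such that $w=\tilde w$ on $[t_1,T]\times\R^n$; it exists by continuity. Suppose that $t_1>t_0$.

The function $e^{-V(t_1,\cdot)}$ is bounded away from zero. By the uniform continuity in Theorem \ref{thm:main}(i), a strip $[t_1-\e,t_1]\times\R^n$ lies in $\cO$, and $d=w-\tilde w$ is uniformly small on it when $\e$ is small. Since $\psi$ is Lipschitz and $\tilde w_x$ is bounded, equation \eqref{weak} gives
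$$|d_t+\tfrac12\Delta d|\le C(|d|+|d_x|+|d_x|^2),$$
with $C$ independent of $\e$. Choose $\e$ so that $4C|d|\le1$ on the strip. Then
$$(\partial_t+\tfrac12\Delta)|d|^2\ge|d_x|^2-2C|d|\big(|d|+|d_x|+|d_x|^2\big)\ge-C'|d|^2.$$
As $d(t_1,\cdot)=0$, the maximum principle for bounded subsolutions gives $d=0$ on the strip. This contradicts the choice of $t_1$. So all limits agree with $\tilde w$ on $[t_0,T]\times\R^n$, and the whole sequence converges there. \qed

\end{document}
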